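# Small Clients Do Not Add Up: The Limits of Private Federated Learning of Deep Networks under Arbitrary Model Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-heterogeneous federated learning (FL) gives each weak device a reduced copy of a large global model, in the hope that many such devices can replace a few strong ones. Existing convergence bounds contain a residual error, and they leave open whether a better reduction or aggregation rule could remove it. We prove that for deep networks no rule can remove it at polynomial cost, provided that clients do not reveal their data. Consider a network of constant depth with a smooth activation, Gaussian weights, $P$ parameters and $d$ inputs. If each client downloads at most $cP$ bits, then reaching excess absolute loss $\varepsilon$ takes $\exp(\Omega(\min\{1/\varepsilon,d\}))$ clients, even for IID data. With downloads of $O(P\log(1/\varepsilon))$ bits, $O(1/\varepsilon^2)$ clients suffice. In a mixed population, the small clients improve on the large ones by at most a polylogarithmic factor. The bound covers every encoding of the model and every interactive protocol, and it extends to ReLU networks up to logarithmic factors. It follows from a general theorem that bounds the necessary download by the spectrum of the model's tangent kernel.

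## 1 Introduction

Federated learning trains a shared model on data that stay on the clients' devices [1]. Modern networks are often too large for those devices. Federated Dropout [2], HeteroFL [3] and FedRolex [4] therefore send each client a submodel and assemble the global model from the replies. Zhou, Lan, Venkataramani and Ding [5] gave a common analysis of such methods. Their bound has a residual term that grows with the model reduction noise and shrinks with the minimum coverage index $\Gamma_{\min}$, the least number of clients that hold any given parameter. They left the best design of reduced models as an open problem.

Behind that problem lies a more basic one. *Can enough small clients, with well-chosen reduced models, do the work of clients that hold the whole network?* If not, *how large must a client be in order to count?* An analysis of one algorithm cannot settle this. A server could quantize, sketch or distill its model, talk to a client many times, or combine the replies of different clients so that their biases cancel.

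We show that the answer to the first question is no, and that a client must download a constant number of bits per parameter. Suppose that each of $N$ clients holds one example and replies privately, and that $\Gamma$ of them can download the network. The best possible optimality gap is then $\Gamma^{-1/2}$, up to polylogarithmic factors in $N$. This holds for $N$ up to exponential in the input dimension, however well the other clients cover the parameters.

The main contribution is a lower bound that applies when the model is much larger than a client's data. A client's input has $d$ coordinates, while $P$ can be any polynomial in $d$. Our main tool is a new small-ball inequality: a sum of about $P/d$ independent tangent feature vectors is small only with probability $e^{-\Omega(P)}$.

## 2 Background

**Standard federated learning.** The clients hold examples $(x,y)$, and the server seeks a predictor $f$ with small risk
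$$F(f)=\mathbb E\,\ell(f(x)-y).$$
In FedAvg [1], a client downloads the parameters $\theta$ of the model $f_\theta$, takes gradient steps, and returns an update. In submodel training it downloads only $\theta\odot m$ for a binary mask $m$.

We use two convex 1-Lipschitz losses. One is the absolute loss $\ell(v)=|v|$. The other is the 1-smooth Huber loss, defined by $\ell(0)=0$ and $\ell'(v)=\max\{-1,\min\{1,v\}\}$.

## 3 Related Work

**Analyses of submodel training.** Zhou et al. [5] treat arbitrary masks. Shulgin and Richtárik [6] exhibit a residual error for independent subnetwork training on quadratics. The analysis in [7] proves convergence to stationary points of an objective altered by the masks. These results concern particular update rules.

**Lower bounds for limited communication.** DoCoFL [8] is a method for compressing the download. Tyurin [9] shows that download costs limit scalability, for worst-case smooth functions and methods based on random sparsification. The closest result to ours is by Dagan and Feldman [10]. They prove exponential lower bounds for learning linear models by non-interactive private or low-communication protocols, which corresponds to having no download. Enumerating all possible downloads extends such a bound only to about $\log N$ bits. To our knowledge, no earlier bound against arbitrary protocols grows with the parameter count of a neural network. We borrow from [10, 11] the idea of two distributions that agree on low-order statistics, with low frequencies in place of moments.

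**Tangent kernels and Gaussian analysis.** Linearizing a network in its weights follows Jacot et al. [12]. Montanari and Zhong [13] and Bombari et al. [14] bound the smallest tangent kernel eigenvalue at sample sizes near the parameter count. Our Lemma 5 is a population statement of the same kind. Assuming a Lipschitz map of a high-dimensional Gaussian input follows Bubeck and Sellke [15]. Lemma 1 uses a Brownian embedding as in Eldan et al. [16], a freezing of saturated directions familiar from discrepancy theory, and the transport results of Talagrand [17] and McCann [18]. Paying for a short message with a high moment is a standard device from the theory of extractors.

## 4 Methodology

### 4.1 Problem Formulation for FL with Arbitrary Model Reduction

The server holds a random parameter vector $\theta$, which stands for the result of pretraining or of earlier rounds. Everyone knows its distribution, but only the server knows its value. There are $N$ clients. Each holds $T$ independent examples from one common distribution, with $x\sim\mathcal N(0,I_d)$ and an integrable label. Preprocessing of $x$ counts as part of the model.

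All parties share public coins, independent of $\theta$ and the data, and have unlimited computing power. The server holds a conversation with each client and may interleave these freely. A client sees only its own conversation, and the conversation so far determines who speaks next. A stateless device that returns with fresh examples counts as a new client. At the end, the server outputs an arbitrary predictor $\hat f$.

We define the **optimality gap** of a protocol as
$$\mathrm{Gap}=\sup\ \mathbb E\Big[F(\hat f)-\min_{|b|\le1}F(f_\theta+b)\Big].$$
The supremum is over all, possibly randomized, choices of the conditional label distribution as a function of $\theta$.

The benchmark is what standard FL reaches by tuning only the output offset. A lower bound on this gap therefore also holds against the best network in the class, and for a server that starts from scratch. We measure risk because stationarity can be trivial for networks. If the activation vanishes at zero, then zero weights with the best offset form a stationary point.

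### 4.2 Notations and Assumptions

Logarithms are natural. The letters $c$ and $C$ denote positive constants that may change from line to line.

Of the $N$ clients, $\Gamma$ are *large*, and our lower bounds place no restriction on them. The others are *small* and satisfy the next two assumptions for every value of the public coins.

**Assumption 1** (Model reduction). The server sends each small client at most $B$ bits in total.

**Assumption 2** (Bounded leakage). For each small client there is a dummy client that uses no data and has the following property. For every local dataset and every server strategy, the conversation has a density $r$ with respect to the conversation with the dummy, and $\mathbb E_{\rm dummy}\,r^2\le e^\kappa$.

Assumption 2 is a form of Rényi privacy of order two [19]. It holds in each of these cases:

- The conversation is $\kappa$-differentially private, with uploads of any length.
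- The client uploads at most $\kappa/\log2$ bits.
- The client returns an update of norm at most one, with Gaussian noise of variance $1/\kappa$ per coordinate.

Some assumption of this kind is necessary, since otherwise the clients could upload their data.

**Assumption 3** (Lipschitz tangent features). The parameter $\theta$ is a function of a standard Gaussian vector $Z$, and
$$f_\theta(x)=f_0(x)+\langle Z,\phi(x)\rangle+e(Z,x),$$
where $f_0$ and $\phi$ are public, $\mathbb E|f_0(x)|<\infty$, and
$$\mathbb E\|\phi(x)\|^2\le\Lambda^2,\qquad \|\phi(x)-\phi(x')\|\le\Lambda\|x-x'\|/\sqrt d .$$

For example, if $\theta=\theta_0+\rho Z$, then $\phi=\rho\nabla_\theta f_{\theta_0}$ and $e$ is the linearization error. We write $\|e\|_p$ for its $L^p$ norm over $(Z,x)$.

### 4.3 Analysis of the Optimality Gap

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathrm{Cov}\,\phi(x)$. We define the **spectral reduction noise** by
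$$\delta_D^2=\sum_{i>D}\lambda_i .$$
It is the output variance that remains after the best $D$ directions in parameter space have been kept. Note that $\delta_D\le\Lambda$.

**Theorem 1** (Lower bound for any architecture). *There is an absolute constant $c>0$ such that the following holds under Assumptions 1–3. Let $D\ge1$ be an integer, let $0<\delta\le\min\{1,\delta_D\}$, and put*
$$\lambda=\delta^2/\Lambda^2,\qquad t=1+\kappa+\log(NT\Lambda/\delta),\qquad p=2+\log(1+\Gamma T).$$
*Suppose that*
$$B+Tt\le c\lambda^2D,\qquad t\le c\lambda^2d,\qquad \|e\|_p\le c\,\delta/\sqrt t. \tag{1}$$
*Then, for the absolute loss, every protocol has*
$$\mathrm{Gap}\ge\frac{c\,\delta}{\sqrt{t\,(1+\Gamma T)}} .$$
*For the Huber loss and $\Gamma=0$, every protocol has $\mathrm{Gap}\ge c\,\delta^2/t$.*

The same quantity governs an upper bound.

**Theorem 2** (Upper bound). *Let Assumption 3 hold, with $D\ge1$ and $\delta_D>0$. Suppose that $\Gamma\ge1$ clients can each download $C(D\log(2\Lambda/\delta_D)+\log(2\Gamma))$ bits. For either loss, there is a protocol that uses only these clients, takes one $(\log3)$-differentially private bit from each, and has*
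$$\mathrm{Gap}\le C\big(\delta_D+\|e\|_1+\Gamma^{-1/2}\big).$$

We now turn to deep networks. Let $h_0(x)$ be the projection of $x/\sqrt d$ onto the unit ball, and put
$$h_l=\frac{\sigma(W_lh_{l-1})}{\sqrt w}\in\mathbb R^w\quad(1\le l\le L),\qquad f_\theta(x)=\langle a,h_L\rangle .$$
The entries of the $W_l$ are independent standard Gaussians, and those of $a$ are independent uniform signs. There are $P=wd+(L-1)w^2+w$ parameters. We call $\sigma$ *smooth* if it is not affine and has bounded first and second derivatives. Examples are tanh, softplus, GELU and SiLU.

**Theorem 3** (Deep networks). *Fix $L\ge2$, $K\ge1$ and an activation that is smooth or ReLU. There are constants $c,C>0$ such that the following holds whenever $C\le d\le w\le d^K$. Put $t_0=1+\kappa+\log(NT)$, and let $p$ be as in Theorem 1.*

*(a) Let $\sigma$ be smooth, $B+Tt_0\le cP$ and $t_0\le cd$. For the absolute loss, every protocol satisfying Assumptions 1 and 2 has*
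$$\mathrm{Gap}\ge\frac{c}{t_0\,p^{3/2}\sqrt{1+\Gamma T}} .$$
*For the Huber loss and $\Gamma=0$, it has $\mathrm{Gap}\ge c/t_0^2$.*

*(b) Let $\sigma$ be ReLU, $(B+T)\,t_0^{17}\le cP$ and $t_0^{17}\le cd$. For the absolute loss, every such protocol has*
$$\mathrm{Gap}\ge c\,t_0^{-9/2}(1+\Gamma T)^{-1/2}.$$

*(c) Suppose that $\Gamma\ge1$ clients can each download $CP\log(2\Gamma)$ bits. For either loss, one $(\log3)$-differentially private bit from each of them gives $\mathrm{Gap}\le C/\sqrt\Gamma$.*

**Proof outline.** We build two label distributions that call for different offsets. They differ only in how the label oscillates, at high frequency, around the linearized output $u_Z(x)=f_0(x)+\langle Z,\phi(x)\rangle$. To tell them apart, a client must correlate with $e^{i\omega\langle Z,\phi(x)\rangle}$ for a large $\omega$. The moments of this correlation are controlled by the following inequality.

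**Lemma 1** (Small-ball inequality). *Let $\phi$ be $d^{-1/2}$-Lipschitz on $\mathbb R^d$, and let $0\le\lambda\le\delta_D^2$. Let $k\ge D/d$ be even, and put $\Psi=\sum_{l=1}^k(-1)^l\phi(x_l)$ for independent $x_l\sim\mathcal N(0,I_d)$. Then, for every $\omega$,*
$$\mathbb E\,e^{-\omega^2\|\Psi\|^2/2}\le\exp\Big(-\min\Big\{\frac{\lambda k\omega^2}{8},\ \frac{\lambda^2D}{136}\Big\}\Big).$$

Gaussian concentration applied to $\|\Psi\|$ gives an exponent of order $d$ at best. Lemma 1 reaches order $D$, which is what lets the download bound exceed the input dimension.

**Lemma 2.** *In the notation of Theorem 1, let $|q|\le1$ be a complex function and let $k\ge D/d$ be even. Then*
$$\big\|\mathbb E_x\,q(x)e^{i\omega\langle Z,\phi(x)\rangle}\big\|_{L^k(Z)}\le\exp\Big(-\min\Big\{\frac{\delta^2\omega^2}{8},\ \frac{\lambda^2D}{136k}\Big\}\Big).$$

The next lemma supplies the label noise.

**Lemma 3.** *There is a bounded, continuous, odd function $g$ that vanishes on $[-\frac14,\frac14]$ and satisfies*
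$$\int|g|=1,\qquad \int\eta^2|g(\eta)|\,d\eta<\infty,\qquad m_0:=\int_0^\infty g>0 .$$
*Its Fourier transform is integrable and vanishes on $[-2,2]$.*

For $s=\pm1$ and $0<\beta\le\frac12$, the function $g_s=|g|+s\beta g$ is a probability density. Given a scale $\gamma>0$, our labels are
$$y=u_Z(x)+\gamma\eta,\qquad \eta\sim g_s\ \text{ independent of }(Z,x). \tag{2}$$

**Lemma 4** (Indistinguishability). *For every $\epsilon>0$ and every sufficiently large $A$, there is $c>0$ with the following property. If the first two conditions in (1) hold and $\gamma=\delta/\sqrt{2At}$, then the laws of $(Z,\hat f)$ under $s=1$ and $s=-1$ are within total variation distance $\epsilon+2\beta\sqrt{\Gamma T}$.*

A protocol that cannot identify $s$ cannot match the best offset, which gives Theorem 1. For Theorem 3 we let $Z$ be a small component of the last weight matrix and use the following lemma.

**Lemma 5** (Spectrum of a random network). *In the setting of Theorem 3, let $\phi^\circ(x)=w^{-1/2}\sigma'(W_Lh_{L-1})\otimes h_{L-1}$. With probability at least $0.9$ over the weights, $\|W_l\|\le3\sqrt w$ for all $l$, and every subspace $V$ of dimension at most $cw^2$ satisfies $\mathbb E_x\,\mathrm{dist}(\phi^\circ(x),V)^2\ge c$.*

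Complete proofs are in Appendix A.

## 5 Interpreting and Applying the Bounds

**The role of coverage.** Take a smooth activation, constant $T$ and $\kappa$, and no large clients. Give each client a small constant fraction of the parameters. Coverage can then be proportional to $N$. Even so, Theorem 3(a) shows that a gap of $\varepsilon$ requires $N\ge\exp(\Omega(\min\{1/\varepsilon,d\}))$. With $\Gamma$ large clients present, parts (a) and (c) agree up to a factor $O(\log^{5/2}N)$. The polynomial rate is therefore set by the number of large clients.

**The role of reduction noise.** In [5], reduction noise is the relative norm of the deleted weights. Theorems 1 and 2 identify $\delta_D$ as a counterpart that does not depend on the encoding. Suppose that $\delta_D/\Lambda$ is a constant and the linearization error is negligible. Then $O(D)$ bits per client give absolute-loss error $O(\delta_D)$. With $cD$ bits, the error stays above a constant multiple of $\delta_D/\sqrt t$. Since $\delta_D$ comes from the covariance of the model's gradients, the criterion also applies around trained weights.

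**Noise added after aggregation.** The proof uses Assumption 2 for one client at a time and treats all other parties as part of the server. It therefore also covers a trusted aggregator that sums clipped updates and adds Gaussian noise once, as in DP-FedAvg [20]. In each step of the proof, we attribute all of that noise to the client under consideration. A noise multiplier $z$ gives $\kappa=1/z^2$.

**Consequences for design.** Better masks and aggregation rules cannot restore a polynomial rate. One must change the model or the trust assumptions. A model with a rapidly decaying tangent spectrum is covered by Theorem 2. Sharp routing among small experts falls outside the Lipschitz regime of Theorem 1. Encrypted uploads fall outside Assumption 2.

**Limitations.** The constants are small and depend on the depth, so the results give no numerical verdict on, say, half-size submodels. The labels are worst-case, and the inputs are Gaussian or Lipschitz images of Gaussians. We do not treat the squared loss or cross-entropy. A device that reuses its examples is charged for its total download and leakage. The logarithmic factors are not optimized, and we report no experiments.

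## 6 Conclusion

We have proved a lower bound for private federated learning that holds for every form of model reduction. For deep networks with Gaussian weights, it determines both the download that makes a client useful and the best gap of a mixed population, up to logarithmic factors. For other architectures, it reduces the question to the spectrum of the tangent kernel.

## A Proof of Theorems

### A.1 Standard facts

We use the following transport fact. Let $\mathsf G$ be a standard Gaussian measure, let $X\sim\mathsf G$, and let $\nu$ satisfy $H=\mathrm{KL}(\nu\|\mathsf G)<\infty$. Let $X'\sim\nu$ be the image of $X$ under the optimal quadratic transport map. Then:

- $\mathbb E\|X-X'\|^2\le2H$, by [17].
- For $s\in[0,1]$, the law of $(1-s)X+sX'$ has relative entropy at most $H$ with respect to $\mathsf G$, by displacement convexity [18].

We also use the Donsker–Varadhan inequality $\mathbb E_\mu U\le\mathrm{KL}(\mu\|\mu_0)+\log\mathbb E_{\mu_0}e^U$.

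### A.2 Proof of Lemmas 1 and 2

**Proof of Lemma 1.** The signs in $\Psi$ sum to zero, so we may assume $\mathbb E\phi=0$. By mollifying and passing to the limit, we may assume that $\phi$ is smooth. Its Jacobian $J$ satisfies $\|J\|\le d^{-1/2}$, and hence $\|J\|_F\le1$. Write $\Sigma=\mathrm{Cov}\,\phi$ and $X=(x_1,\dots,x_k)$.

*Step 1: a subgaussian vector correlated with $\Psi$.* Realize $x_l$ as the endpoint $\mathsf B^l_1$ of a Brownian motion, independently for each $l$. The Clark–Ocone formula gives
$$\phi(x_l)=\int_0^1J^l_s\,d\mathsf B^l_s,\qquad J^l_s=\mathbb E[J(x_l)\mid\mathsf B^l_s].$$
The matrix $Q_l=\int_0^1J^l_s(J^l_s)^\top ds$ satisfies $\|Q_l\|\le1/d$, $\mathrm{tr}\,Q_l\le1$ and $\mathbb EQ_l=\Sigma$. In particular, $\lambda\le\mathrm{tr}\,\Sigma\le1$.

Put $\alpha^2=D/k\le d$ and $M_0=0$. Recursively, let $\Pi_l$ be the spectral projection of $M_{l-1}$ onto its eigenvalues in $[0,1]$, and put
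$$M_l=M_{l-1}+\alpha^2\Pi_lQ_l\Pi_l,\qquad Y=\alpha\sum_{l=1}^k(-1)^l\Pi_l\phi(x_l).$$
The matrix $M_l$ commutes with $\Pi_l$. It has norm at most $2$ on the range of $\Pi_l$ and equals $M_{l-1}$ on the kernel. By induction, $\|M_l\|\le2$. Also $\mathrm{tr}\,M_l\le\alpha^2k=D$, so every $\Pi_l$ has corank at most $D$. It follows that $\mathrm{tr}(\Pi_l\Sigma)\ge\lambda$.

Run the Brownian motions one after another. Then $\langle u,Y\rangle$ is the final value of a continuous martingale with quadratic variation $u^\top M_ku\le2\|u\|^2$. Therefore
$$\mathbb E\,e^{\langle u,Y\rangle}\le e^{\|u\|^2}\quad\text{for all }u. \tag{3}$$
Let $\mu=k^{-1}\sum_l\mathbb E\,\mathrm{tr}(\Pi_l\Sigma)\in[\lambda,1]$. Since $\Pi_l$ depends only on the earlier motions, cross terms vanish, and
$$\mathbb E\langle Y,\Psi(X)\rangle=\mu\sqrt{Dk},\qquad \mathbb E\|Y\|^2=\mu D. \tag{4}$$

Let $Y'$ be $Y$ plus an independent standard Gaussian vector. Its mutual information with the Brownian paths is at most $\frac12\mathbb E\|Y\|^2\le D/2$. For a fixed $v\in\mathbb R^d$ and an auxiliary $\xi\sim\mathcal N(0,I_d)$, inequality (3) gives
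$$\mathbb E\,e^{\frac d{12}\|J(v)^\top Y'\|^2}=\mathbb E\,e^{\sqrt{d/6}\,\langle J(v)\xi,Y'\rangle}\le\mathbb E\,e^{\frac d4\|J(v)\xi\|^2}\le\mathbb E\,e^{\|\xi\|^2/4}=2^{d/2}. \tag{5}$$

*Step 2: a small change of measure cannot remove the correlation.* Let $\mathsf G$ be the law of $X$. Let $\nu$ have density proportional to $e^{-\omega^2\|\Psi\|^2/2}$ with respect to $\mathsf G$, and put $H=\mathrm{KL}(\nu\|\mathsf G)$. Then
$$-\log\mathbb E\,e^{-\omega^2\|\Psi\|^2/2}=H+\frac{\omega^2}2\,\mathbb E_\nu\|\Psi\|^2. \tag{6}$$
If $H\ge\lambda^2D/136$, we are done. Assume the contrary.

Take $X'\sim\nu$ from Section A.1, and let $X^s=(1-s)X+sX'$ have blocks $x^s_l$. Let $H_l$ be the relative entropy of the law of $(Y',x_l^s)$ with respect to $\mathrm{law}(Y')\otimes\mathcal N(0,I_d)$. Relative entropy with respect to a product measure is superadditive, and $X^s$ is a function of the Brownian paths. Hence
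$$\sum_lH_l\le I(Y';X^s)+\mathrm{KL}(\mathrm{law}(X^s)\|\mathsf G)\le\frac D2+H\le kd .$$
Apply the Donsker–Varadhan inequality and (5) separately for each $l$, and sum:
$$\sum_l\mathbb E\|J(x^s_l)^\top Y'\|^2\le\frac{12}d\Big(kd+\frac{kd\log2}2\Big)\le17k .$$
Differentiating along $X^s$ and applying Cauchy–Schwarz gives
$$\mathbb E\langle Y',\Psi(X)-\Psi(X')\rangle\le\sqrt{17k}\,\sqrt{2H}\le\tfrac12\lambda\sqrt{Dk}.$$
The vector $Y'-Y$ is centered and independent of $(X,X')$, so the same bound holds with $Y$ in place of $Y'$. By (4),
$$\tfrac12\mu\sqrt{Dk}\le\mathbb E\langle Y,\Psi(X')\rangle\le\sqrt{\mu D}\,\big(\mathbb E_\nu\|\Psi\|^2\big)^{1/2}.$$
Thus $\mathbb E_\nu\|\Psi\|^2\ge\lambda k/4$, and (6) completes the proof. ∎

**Proof of Lemma 2.** Expand the $k$th power of the modulus using $k$ independent inputs, with half of the factors conjugated. Integrating over $Z$ gives a product of values of $q$ and $\bar q$, multiplied by $e^{-\omega^2\|\Psi\|^2/2}$. Bound the modulus of the product by one, and apply Lemma 1 to $\phi/\Lambda$ at frequency $\omega\Lambda$. ∎

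### A.3 Proof of Lemma 3

Let $U$ be a sum of four independent uniform variables on $[-\frac14,\frac14]$, and put
$$j(v)=\mathbb E\,e^{ivU}=\Big(\frac{\sin(v/4)}{v/4}\Big)^4 .$$
Let $\Delta$ be the symmetric triangular density on $[-\frac14,\frac14]$. Define
$$g(\eta)=C_0\sum_{v\in\mathbb Z+1/2}j(v)\sin(\pi v)\,\Delta(\eta-v),$$
with $C_0>0$ chosen so that $\int|g|=1$. This function is bounded, continuous and odd, and it vanishes on $[-\frac14,\frac14]$. Its second absolute moment is finite because $j(v)\le256v^{-4}$.

The transform $\hat g(\omega)$ is the integrable function $C_0\hat\Delta(\omega)$ times the bounded sum $\sum_vj(v)\sin(\pi v)e^{-i\omega v}$. As a function of $v$, the summand has spectrum in $-\omega\pm\pi+[-1,1]$. For $|\omega|\le2$ this set misses $2\pi\mathbb Z$, so the sum vanishes by Poisson summation.

Finally, Abel summation gives
$$\frac{m_0}{C_0}=\sum_{l\ge0}(-1)^lj(l+\tfrac12)=\lim_{r\uparrow1}\mathbb E\frac{e^{iU/2}}{1+re^{iU}}=\mathbb E\frac1{2\cos(U/2)}>0 .\qquad∎$$

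### A.4 Proof of Lemma 4

We change the sign $s$ in stages. First we change it in the $\Gamma T$ examples of the large clients. Since $\chi^2(g_+\|g_-)\le8\beta^2$, Pinsker's inequality bounds the cost in total variation by $2\beta\sqrt{\Gamma T}$.

We then change the remaining examples one at a time, in at most $NT$ steps. Fix one step, the public coins, and a test of $(Z,\hat f)$. Let $(x,y)$ be the example being changed, and let $\xi'$ denote the other examples of the same client. Treat the other clients and the test as part of the server, which we allow to know $Z$.

Let $\pi$ be this client's conversation, and let $r(\pi;x,y,\xi')$ be its density from Assumption 2. The server's transition probabilities cancel in this ratio, so $r$ does not depend on $Z$ or on the server's strategy. Write $\mathbb E_0$ for expectation in a run where the dummy replaces the client, and put $g^\gamma=\gamma^{-1}g(\cdot/\gamma)$. The step changes the acceptance probability by
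$$2\beta\,\mathbb E_0\Big[\mathbf 1_{\rm accept}\ \mathbb E_x\int r(\pi;x,y,\xi')\,g^\gamma(y-u_Z(x))\,dy\Big]. \tag{7}$$

*Truncation.* Let $R=C_1e^{2t}$. Call an example $(x,y)$ *regular* if $|y-f_0(x)|\le R\Lambda$. Let $\bar r$ equal $r$ when $r\le R$ and all $T$ examples are regular, and zero otherwise.

Consider a real run in which the changed example has noise density $|g|$. Replacing $r$ by $\bar r$ changes (7) by at most the probability, in that run, that $r>R$ or that some example is not regular. We have $\mathbb E|y-f_0(x)|\le\Lambda+C\gamma\le C\Lambda$. By Markov's inequality and Assumption 2, this probability is at most $(e^\kappa+CT)/R$. We choose $C_1=C_1(\epsilon)$ so that these errors sum to at most $\epsilon/2$ over all steps.

It remains to bound $\mathbb E_0|G|$, where
$$G=G_{\pi,\xi'}(Z)=\mathbb E_x\int\bar r(\pi;x,y,\xi')\,g^\gamma(y-u_Z(x))\,dy .$$

*A fixed conversation.* Put $\tau=At$. Choose an even integer $k$ with
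$$\frac{\lambda^2D}{272\tau}\le k\le\frac{\lambda^2D}{136\tau}.$$
When $c$ is small in terms of $A$, the conditions in (1) ensure that such a $k$ exists and that $k\ge D/d$. For $|\omega|\ge2/\gamma$ we have $\delta^2\omega^2/8\ge\tau$, so the bound in Lemma 2 is at most $e^{-\tau}$.

Substitute $y=f_0(x)+v$ with $|v|\le R\Lambda$, and use Fourier inversion:
$$g^\gamma(v-\langle Z,\phi(x)\rangle)=\frac1{2\pi}\int_{|\omega|\ge2/\gamma}\hat g(\gamma\omega)\,e^{i\omega v}e^{-i\omega\langle Z,\phi(x)\rangle}\,d\omega .$$
Let $\Theta=CR\Lambda/\gamma$ for a sufficiently large absolute constant $C$. Minkowski's inequality and Lemma 2 give, for every fixed $(\pi,\xi')$,
$$\|G_{\pi,\xi'}\|_{L^k(Z)}\le R\,\Theta\,e^{-\tau}. \tag{8}$$
We have $R\le\Theta\le CC_1e^{3t}\sqrt{2\tau}$, which is at most $e^{\tau/8}$ for large $A$.

*The actual conversation.* Define a law $\mathbb Q$ for $(\pi,\xi')$ that does not involve $Z$. The dummy talks to a server that sends fair coin flips. The inputs in $\xi'$ are Gaussian, and each label is uniform on its interval of regular values.

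Compare this with the dummy run, conditional on $Z$. The conversation has density at most $2^B$ relative to its law under $\mathbb Q$, by Assumption 1. Each regular label has density at most $\Theta$ relative to the uniform law. Moreover, $G=0$ unless all examples in $\xi'$ are regular. Hence
$$\mathbb E_0|G|^k\le2^B\Theta^T\,\mathbb E_{\mathbb Q}\,\mathbb E_Z|G|^k .$$
Together with (8) and (1), this gives, for small $c$,
$$\mathbb E_0|G|\le\exp\Big(\frac{272\tau\,(B+T\tau)}{\lambda^2D}\Big)e^{-3\tau/4}\le e^{-\tau/2}.$$
Over all steps these terms sum to at most $e^{t-At/2}\le\epsilon/2$. ∎

### A.5 Proof of Theorem 1

Use the labels (2) with a uniformly random sign $s$. Let $\mathrm{TV}$ be the distance in Lemma 4, and put $m_1=\int|\eta||g(\eta)|\,d\eta$.

**Absolute loss.** We measure risk relative to $F(u_Z)$, in units of $\gamma$. The prediction $u_Z(x)+\gamma v$ then has conditional risk
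$$\mathcal R_s(v)=\int(|v-\eta|-|\eta|)\,g_s(\eta)\,d\eta=\mathcal R_0(v)+s\beta\Phi(v),\qquad \Phi(v)=\int|v-\eta|\,g(\eta)\,d\eta .$$
Here $\mathcal R_0\ge0$ because $|g|$ is symmetric, and $|\Phi|\le m_1$ because $\int g=0$. The statistic $\mathbb E_x\Phi((\hat f(x)-u_Z(x))/\gamma)$ is a function of $(Z,\hat f)$ bounded by $m_1$. So the protocol's risk, averaged over $s$, is at least $-\beta m_1\mathrm{TV}$.

On $[-\frac14,\frac14]$ we have $\mathcal R_s(v)=-2s\beta m_0v$, and $\mathcal R_s$ is 1-Lipschitz everywhere. The predictor $f_\theta+s\gamma/8$ corresponds to $v=s/8+e/\gamma$. Its risk is therefore at most
$$-\frac{\beta m_0}8+\mathbb E\Big(\frac{|e|}\gamma-\frac1{16}\Big)_+\le-\frac{\beta m_0}8+\Big(\frac{16\|e\|_p}\gamma\Big)^p .$$

Choose $\epsilon=m_0/(64m_1)$ and $\beta=\epsilon/(2\sqrt{1+\Gamma T})$. Then $m_1\mathrm{TV}\le m_0/32$. By the third condition in (1) and the choice of $p$, the last term above is at most $Cc^2/(1+\Gamma T)$. This is at most $\beta m_0/32$ for small $c$. Thus $\mathrm{Gap}\ge\gamma\beta m_0/16$, as claimed.

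**Huber loss.** Let $\Gamma=0$ and $\beta=\frac12$. Define the absolute constants
$$v^*=-\tfrac13\int(\tfrac18-\eta)_+|g(\eta)|\,d\eta,\qquad v_0=v^*-\tfrac18 .$$
Add to each label an independent shift, equal to $1+\gamma v_0$ with probability $\frac14$ and to $-\frac13$ otherwise. The clients could generate these shifts themselves, and Assumption 2 is preserved by convexity. So Lemma 4 still applies.

In units of $\gamma^2$, the prediction $u_Z(x)+\gamma v$ now has conditional risk
$$\mathcal R_s(v)=\int\ell_\gamma(v-\eta)\,g_s(\eta)\,d\eta=\mathcal R_0(v)+s\beta\Phi(v),$$
where
$$\ell_\gamma(v)=\gamma^{-2}\Big[\tfrac14\ell(\gamma v-1-\gamma v_0)+\tfrac34\ell(\gamma v+\tfrac13)\Big].$$
The function $\ell_\gamma$ is convex and 1-smooth. Since $\hat g$ vanishes near zero, $\int g=\int\eta g=0$. Taylor's theorem then gives $|\Phi|\le\frac12\int\eta^2|g|$.

For small $\gamma$ and $|v|\le1/(2\gamma)$, we have $\ell_\gamma'(v)=\frac34v+\frac14(v-v_0)_+$. By dominated convergence, $\mathcal R_0'$ and $\Phi'$ converge locally uniformly as $\gamma\to0$. The limit of $\mathcal R_0'$ is strictly increasing and vanishes at $v^*$. The limit of $\Phi'(v^*)$ is $\frac14\int(\frac18-\eta)_+g=-m_0/32$. Since $\gamma\le1/\sqrt{2A}$, for large $A$ the minimizer $\bar v$ of $\mathcal R_0$ is near $v^*$ and satisfies $|\Phi'(\bar v)|\ge m_0/64$.

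As before, the protocol's average risk is at least $\mathcal R_0(\bar v)-C\,\mathrm{TV}$. Now take the offset $b=\gamma(\bar v-\mathcal R_s'(\bar v))$, which lies in $[-1,1]$. By smoothness, $f_\theta+b$ has risk at most
$$\mathcal R_s(\bar v)-\tfrac12\beta^2\Phi'(\bar v)^2+\tfrac12\|e\|_2^2/\gamma^2 .$$
The first term averages over $s$ to $\mathcal R_0(\bar v)$. Taking $\epsilon$ and then $c$ small gives $\mathrm{Gap}\ge c'\gamma^2$ for an absolute $c'>0$. ∎

### A.6 Proof of Theorem 2

Suppose the server can describe to a client a function $\tilde f$ with $\mathbb E|f_\theta(x)-\tilde f(x)|\le\varepsilon$. Put $n=\lceil\sqrt\Gamma\rceil$ and start from $b=0$. Each of the $\Gamma$ clients in turn receives $\tilde f$ and $b$. It returns a sign $o$ with mean $\frac12\ell'(\tilde f(x)+b-y)$, which is $(\log3)$-differentially private. The server replaces $b$ by the projection of $b-o/n$ onto $[-1,1]$.

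The offset lies on a grid of $2n+1$ points, so sending it costs $O(\log(2\Gamma))$ bits. The procedure is projected stochastic subgradient descent with step $1/(2n)$ and subgradient estimates of size $2$. Its average iterate $\bar b$ is within $n/\Gamma+1/n\le3/\sqrt\Gamma$ of optimal for $F(\tilde f+b)$, in expectation. Since $\ell$ is 1-Lipschitz, the output $f_\theta+\bar b$ has
$$\mathrm{Gap}\le2\varepsilon+3/\sqrt\Gamma. \tag{9}$$

To construct $\tilde f$, let $V$ be spanned by $\mathbb E\phi$ and the top $D$ eigenvectors of $\mathrm{Cov}\,\phi$. Project $Z$ onto $V$ and round its coordinates in an orthonormal basis. Use a symmetric quantizer with mean squared error at most $(\delta_D/\Lambda)^2$, which needs $O(\log(2\Lambda/\delta_D))$ bits per coordinate. Call the result $\tilde Z$.

The coordinates of $Z-\tilde Z$ are independent and centered, so $\mathbb E\langle Z-\tilde Z,\phi(x)\rangle^2\le2\delta_D^2$. Apply (9) with $\tilde f=f_0+\langle\tilde Z,\phi\rangle$. ∎

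### A.7 Proof of Lemma 5

Constants now depend on $L$, $K$ and $\sigma$, and limits are taken as $d\to\infty$. The event $\mathcal E$ that $\|W_l\|\le3\sqrt w$ for all $l$ has probability tending to one. On $\mathcal E$, every $h_l$ has norm at most $C$ and is $C/\sqrt d$-Lipschitz in $x$. We construct a test vector that correlates with $\phi^\circ$ but has little mass in any small subspace.

Let $x$ and $\tilde x$ be independent inputs. By the law of large numbers, applied one layer at a time, the following limits hold in probability:
$$\|h_l(x)\|^2\to q_l,\qquad \langle h_l(x),h_l(\tilde x)\rangle\to q_l' .$$
Here $q_0=1$ and $q_0'=0$. Further, $q_l=\mathbb E\sigma(U)^2$ and $q_l'=\mathbb E\sigma(U)\sigma(U')$, for centered Gaussians $U,U'$ with variance $q_{l-1}$ and covariance $q_{l-1}'$. Inductively, $q_l'\ge0$ by the Hermite expansion. Also $q_l'<q_l$, because $(U,U')$ has a positive density and $\sigma$ is not constant.

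Let $v_l$ be the unit vector along $h_l(x)-h_l(\tilde x)$. Let $\mathcal A_l$ be the event that $\|h_l(x)-h_l(\tilde x)\|^2\ge q_l-q_l'$. Its probability tends to one.

Let $\mathrm{He}_n$ be the orthonormal Hermite polynomials and let $\xi\sim\mathcal N(0,1)$. Neither $\sigma$ nor $\sigma'$ is a polynomial. So there are fixed integers $n,m\ge K$ with
$$\mathbb E[\sigma'(\sqrt{q_{L-1}}\,\xi)\mathrm{He}_n(\xi)]\ne0,\qquad \mathbb E[\sigma(\sqrt{q_{L-2}}\,\xi)\mathrm{He}_m(\xi)]\ne0 .$$
Applying the polynomials entrywise, define
$$\psi=\mathbf 1_{\mathcal A_{L-1}\cap\mathcal A_{L-2}}\ \frac{\mathrm{He}_n(W_Lv_{L-1})\otimes\mathrm{He}_m(W_{L-1}v_{L-2})}{w}.$$
Each $W_lv_{l-1}$ is a standard Gaussian vector given the earlier layers, so $\mathbb E\|\psi\|^4\le C$. Induction over the layers also gives $\mathbb E\|\phi^\circ\|^4\le C$.

*Correlation.* Apart from the indicator, $\langle\phi^\circ,\psi\rangle$ is a product of two averages of $w$ conditionally independent terms. The first has conditional mean
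$$\varrho^n\,\mathbb E[\sigma'(\|h_{L-1}\|\xi)\mathrm{He}_n(\xi)],\qquad \varrho=\frac{\langle h_{L-1},v_{L-1}\rangle}{\|h_{L-1}\|}\to\sqrt{\frac{q_{L-1}-q_{L-1}'}{2q_{L-1}}}>0 .$$
The second has the analogous mean, with $\sigma$, $m$ and layer $L-2$. Hence $\langle\phi^\circ,\psi\rangle$ converges in probability to a constant $\mu\ne0$. It is bounded in $L^2$, so it also converges in $L^1$. Consequently, $\mathbb E_{x,\tilde x}\langle\phi^\circ,\psi\rangle\to\mu$ in probability over the weights.

*Spread.* Let $S=\mathbb E_{x,\tilde x}\psi\psi^\top$. Let $\psi'$ and $v_l'$ come from an independent pair of inputs and the same weights. Then $\|S\|_F^2$ is the expectation of $\langle\psi,\psi'\rangle^2$ over the four inputs.

Apart from indicators, $\langle\psi,\psi'\rangle=k_Lk_{L-1}$, where $k_l$ is an average over the rows of $W_l$. Given the earlier layers, the terms of $k_L$ are independent, with mean $\langle v_{L-1},v_{L-1}'\rangle^n$ and bounded fourth moment. The conditional fourth moment of $k_L$ is therefore at most
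$$C\big(\langle v_{L-1},v_{L-1}'\rangle^{4n}+w^{-2}\big).$$
Fix the second pair of inputs, and fix earlier layers that obey the norm bounds. Then $\langle h_{L-1}(x)-h_{L-1}(\tilde x),v_{L-1}'\rangle$ is a centered $C/\sqrt d$-Lipschitz function of Gaussians. By Gaussian concentration,
$$\mathbb E_{x,\tilde x}\big[\mathbf 1_{\mathcal A_{L-1}}\langle v_{L-1},v_{L-1}'\rangle^{4n}\big]\le Cd^{-2n}\le Cw^{-2}.$$
The same argument applies to $k_{L-1}$, after dropping the indicators that depend on $W_{L-1}$ or $W_L$. Cauchy–Schwarz gives $\mathbb E[\mathbf 1_{\mathcal E}\|S\|_F^2]\le Cw^{-2}$.

*Conclusion.* By Markov's inequality, with probability at least $0.9$ we have $\mathcal E$ together with
$$\mathrm{tr}\,S\le C,\qquad \|S\|_F\le C/w,\qquad |\mathbb E_{x,\tilde x}\langle\phi^\circ,\psi\rangle|\ge|\mu|/2 .$$
For the projection $\Pi$ onto any subspace $V$, we have $\mathbb E\|\Pi\psi\|^2=\mathrm{tr}(\Pi S)\le C\sqrt{\dim V}/w$. Splitting the inner product along $V^\perp$ and $V$ yields
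$$\frac{|\mu|}2\le C\big(\mathbb E_x\,\mathrm{dist}(\phi^\circ,V)^2\big)^{1/2}+C\Big(\frac{\dim V}{w^2}\Big)^{1/4}.$$
For $\dim V\le cw^2$, the last term is at most $|\mu|/4$. ∎

### A.8 Proof of Theorem 3

**Parts (a) and (b).** For a small $\rho>0$, write $W_L=\sqrt{1-\rho^2}\,\bar W+\rho Z$, where $\bar W$ and $Z$ are independent Gaussian matrices. Reveal $\Xi=(W_1,\dots,W_{L-1},\bar W,a)$ to everyone.

For smooth $\sigma$, let $\chi=\sigma'$. For ReLU, let $\chi(z)=\min\{1,z_+/\rho\}$. Let $f_0$ be the network with $\bar W$ in place of $W_L$, and put
$$\phi(x)=\rho\,\frac{a\odot\chi(\bar Wh_{L-1})}{\sqrt w}\otimes h_{L-1}.$$

*Lipschitz constant and spectrum.* Apply Lemma 5 with $\bar W$ as the last matrix. On its event, Assumption 3 holds with $\Lambda=C\rho$ in the smooth case and with $\Lambda=C$ for ReLU.

The signs $a$ act as an isometry. Take $V$ to be spanned by the mean and the top $D$ covariance eigenvectors of $\phi$. In the smooth case, Lemma 5 gives $\delta_D\ge c\rho$ for some $D\ge cP$.

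For ReLU, replacing $\sigma'$ by $\chi$ changes $\phi^\circ$ by at most $\mathbb E[\|h_{L-1}\|^2\min\{1,\rho/\|h_{L-1}\|\}]\le C\rho$ in mean square. By Markov's inequality, the same spectral bound holds for small $\rho$, outside a further event of probability $0.1$.

*Linearization error.* Put $z=\bar Wh_{L-1}$ and $\zeta=Zh_{L-1}$. Then $e=w^{-1/2}\sum_ja_je_j$, where
$$e_j=\sigma\big(\sqrt{1-\rho^2}\,z_j+\rho\zeta_j\big)-\sigma(z_j)-\rho\zeta_j\chi(z_j).$$
Condition on $x$ and on earlier layers that obey the norm bounds. All $z_j$ and $\zeta_j$ are then independent centered Gaussians with a common variance at most $C$.

In the smooth case, $|e_j|\le C\rho^2(|z_j|+\zeta_j^2)$. The inequalities of Khintchine and Minkowski give
$$\|e\|_p\le\sqrt p\,\|e_1\|_p\le Cp^{3/2}\rho^2 .$$

For ReLU,
$$|e_j|\le\rho^2|z_j|+\rho|\zeta_j|\,\mathbf 1\{|z_j|\le\rho+\rho|\zeta_j|\},$$
so $\|e_j\|_r\le C\sqrt r\,\rho^{1+1/r}$ for all $r\ge2$. If $w\rho\ge1$, Rosenthal's inequality gives
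$$\|e\|_p\le Cp\big(\|e_1\|_2+w^{1/p-1/2}\|e_1\|_p\big)\le Cp^{3/2}\rho^{3/2}.$$
By Markov's inequality, these bounds also hold conditionally on $\Xi$, with a larger $C$, outside an event of probability $0.1$.

*Choice of $\rho$.* With probability at least $\frac12$, $\Xi$ has all the properties above. On the complementary event we use the labels $y=f_\theta(x)$, for which the excess risk is nonnegative. On the good event we apply Theorem 1 with $\delta=c\rho$. Let $c_1$ be a sufficiently small constant.

In the smooth case, $\lambda\ge c$ and $t\le Ct_0$. Take $\rho=c_1/(p^{3/2}\sqrt{t_0})$. Then (1) holds under the hypotheses of (a), and Theorem 1 gives both claims.

For ReLU, take $\rho=c_1/t_0^4$. Then $\lambda^2\ge c\rho^4$, $t\le t_0+\log(C/\rho)$ and $p\le3t_0$. The third condition in (1) reduces to $\rho p^3t\le c$, which holds for small $c_1$. The hypotheses of (b) imply the first two conditions, and also $w\rho\ge1$. Theorem 1 gives (b).

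**Part (c).** Send $a$ exactly. Round every other weight with a symmetric quantizer of mean squared error at most $1/\Gamma$. This uses $O(P\log(2\Gamma))$ bits. Let $\tilde h_l$ and $\tilde f$ be the layers and output of the rounded network.

The rounding errors are centered, mutually independent, and independent of the earlier layers. Hence
$$\mathbb E\|h_l-\tilde h_l\|^2\le C\,\mathbb E\|h_{l-1}-\tilde h_{l-1}\|^2+\frac C\Gamma\,\mathbb E\|\tilde h_{l-1}\|^2 .$$
By induction, $\mathbb E\|h_L-\tilde h_L\|^2\le C/\Gamma$. Averaging over $a$ gives $\mathbb E(f_\theta-\tilde f)^2\le C/\Gamma$, and (9) completes the proof. ∎
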